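\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\epsilon}
\newcommand{\dist}{\mathrm{dist}}

\begin{document}

\title{A short proof of sample compression for VC classes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sample compression scheme keeps a few examples from a labeled sample,
and these suffice to recover all the labels in the sample.
Moran and Yehudayoff (2015) proved that every class of VC dimension $d$
has such a scheme of size $2^{O(d)}$.
We give a short proof of their theorem that takes only the
Sauer--Shelah lemma as given.
It does not use PAC learning, $\eps$-approximations, or the dual class.
The idea is that if a sample cannot be compressed, then each side of the
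minimax alternative produces $O(d)$ points that the class comes too close
to shattering.
A variant of the argument gives their sharper bound in terms of the dual
VC dimension.
\end{abstract}

\section{Introduction}

A rule that explains many examples, and can be recovered from a few of them,
is likely to predict well.
Littlestone and Warmuth~\cite{LW} turned this principle into a theorem, and
asked whether every learnable class admits such rules.
Moran and Yehudayoff~\cite{MY} showed that it does.
This note derives their theorem from one counting estimate on the Boolean cube.

\subsection{Learning}

Let $C \subseteq \{0,1\}^X$ be a nonempty class of concepts on a set $X$.
A \emph{$C$-labeled sample} is a pair $(Y,y)$ in which $Y \subseteq X$ is
finite and $y = c|_Y$ for some $c \in C$.
Repeated examples carry the same label, so we may regard $Y$ as a set.
We write $L_C(\infty)$ for the collection of all $C$-labeled samples, and
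$L_C(k)$ for those with $|Y| \leq k$.

A set $Y$ is \emph{shattered} by $C$ if every function $Y \to \{0,1\}$ extends
to a concept in $C$.
The \emph{VC dimension} of $C$ is the largest size of a shattered set.
Up to constant factors, it is the number of random examples needed to learn $C$
with constant error in the probably approximately correct (PAC)
model~\cite{VC,BEHW}.
This fact motivates the problem, but we shall not need it.

\subsection{Compression}

\paragraph{Definition.}
Let $k$ be an integer and $I$ a finite set.
A \emph{sample compression scheme} for $C$, with kernel size $k$ and side
information $I$, is a pair of maps
$$\kappa : L_C(\infty) \to L_C(k) \times I
\qquad \text{and} \qquad
\rho : L_C(k) \times I \to \{0,1\}^X$$
such that whenever $\kappa(Y,y) = ((Z,z),\iota)$, we have
$$Z \subseteq Y, \qquad z = y|_Z, \qquad \rho((Z,z),\iota)|_Y = y.$$
Its \emph{size} is $k + \log |I|$, where $\log$ denotes the binary logarithm.

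\paragraph{Previous constructions.}
The early general bounds grow with the class or with the sample.
Floyd and Warmuth~\cite{FW} compress a finite class to $\log|C|$ examples.
Freund's boosting~\cite{Freund} compresses $m$ examples to $O(d \log m)$,
where $d$ is the VC dimension.
The bound $2^{O(d)}$ of~\cite{MY} was the first to depend on $d$ alone.

Recent works reach stronger conclusions by longer arguments.
Cai et al.~\cite{Cai} obtain size $O(d^2 \log^2 d)$.
They combine a sequence of zero-sum games with linear programming duality,
$\eps$-nets, an entropy increment, and multiplicative weights.
Zhou, Rong and Lin~\cite{ZRL} report that preprints of Huang and Lu, and of Li,
improve this to $O(d^2)$; we know these preprints only through that account.
Chernikov~\cite{Chernikov} obtains size $2^{O(d)}$ with a reconstruction that
always belongs to $C$, building on the argument of~\cite{MY} and on a
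$(p,q)$-theorem.

\subsection{Our contribution}

We give a simpler proof of the main theorem of~\cite{MY}.

\begin{theorem}[Compression \cite{MY}]
\label{thm:main}
Every class $C \subseteq \{0,1\}^X$ of VC dimension $d$ has a sample
compression scheme of size $2^{O(d)}$.
\end{theorem}

The \emph{dual class} $C^* \subseteq \{0,1\}^C$ consists of the functions
$c \mapsto c(x)$ for $x \in X$.
It plays no part in our proof of Theorem~\ref{thm:main}.
Changing one paragraph of that proof, however, gives the refined bound
of~\cite{MY} as well.

\begin{theorem}[Compression using the dual class \cite{MY}]
\label{thm:dual}
If the VC dimensions of $C$ and $C^*$ are $d>0$ and $d^*>0$, then $C$ has a
sample compression scheme of size $O(k \log k)$, where $k = O(d \cdot d^*)$.
\end{theorem}

The direct proof of Theorem~\ref{thm:main} has a large constant in the exponent.
Theorem~\ref{thm:dual} and Assouad's inequality
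$d^* < 2^{d+1}$~\cite{Assouad} give size $O(d^2 2^d)$, exactly as in~\cite{MY}.

\paragraph{Proof background and overview.}
The scheme is that of Moran and Yehudayoff, which in turn follows Freund:
a majority vote of concepts, each fitted to $O(d)$ examples.
Their analysis goes through four results.
The PAC learning theorem~\cite{BEHW} gives a good concept for each distribution
on the sample.
The minimax theorem gives one distribution on concepts that is good at every
point.
The $\eps$-approximation theorem~\cite{VC}, applied to $C^*$, replaces this
distribution by a short list.
Assouad's inequality bounds the length of the list.
The first and third results are uniform convergence theorems, whose usual proofs
combine the Sauer--Shelah lemma with double sampling and a tail bound.

We keep the minimax step, and replace the other three results by a single count.
Take $n = O(d)$ points $x_1,\ldots,x_n$, and a concept $h_a$ for each vertex $a$
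of the cube $\{0,1\}^n$.
Ask that $h_a$ err at $x_i$ exactly when $a_i = 1$.
Meeting all these requests would shatter the points, and the count shows that
even $5/8$ of them cannot be met.
But if no short majority vote is correct, then $5/8$ of them can be met.
On one side of the minimax alternative, we draw the points at random and fit the
concepts to them.
On the other side, we draw the concepts at random and fit the points to them.

The count is standard, and the first case is a form of the symmetrization
argument of Vapnik and Chervonenkis~\cite{VC}.
The step that we have not seen elsewhere is the second case.
It combines symmetrization with the indexing by a cube that underlies Assouad's
inequality.
As a result, both cases end in the same contradiction, inside $C$ itself.

\section{Preliminaries}

\paragraph{Patterns.}
The following lemma is the only result that we use without proof.

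\begin{lemma}[Sauer--Shelah \cite{Sauer,Shelah}]
\label{lem:sauer}
Let $C \subseteq \{0,1\}^X$ have VC dimension $d \geq 1$, let $n \geq d$, and
let $x_1,\ldots,x_n \in X$, not necessarily distinct.
The number of patterns $(c(x_1),\ldots,c(x_n))$ with $c \in C$ is at most
$\sum_{j=0}^{d} \binom{n}{j} \leq (en/d)^d$.
\end{lemma}

For $n = 300d$, this is less than $2^{10d}$.

\paragraph{Covering the cube.}
A small subset of the cube is far, on average, from a random vertex.
This is the sphere-covering bound, and the proof below is the usual exponential
moment argument (compare~\cite{Massart}).
We write $\dist$ for the Hamming distance.

\begin{lemma}[Covering]
\label{lem:cube}
Let $a \mapsto e_a$ be a map from $\{0,1\}^n$ to itself that takes at most
$2^{n/25}$ values, where $n \geq 1$.
Then $\E_a \, \dist(a,e_a) > 3n/8$ for a uniformly random $a$.
\end{lemma}

\begin{proof}
For a fixed vector $v$, independence of the coordinates of $a$ gives
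$\E_a \, 2^{-\dist(a,v)} = (3/4)^n$.
By convexity, and by summing over the values $v$ of the map,
$$2^{-\E_a \dist(a,e_a)} \leq \E_a \, 2^{-\dist(a,e_a)}
\leq 2^{n/25} (3/4)^n .$$
Take logarithms, and use $\log(4/3) > 0.415 = 3/8 + 1/25$.
\end{proof}

\paragraph{Minimax.}
We need one instance of von Neumann's theorem.
For completeness, we recall its nearest-point proof.

\begin{lemma}[Minimax alternative \cite{Neumann}]
\label{lem:minimax}
Let ${\cal H},Y$ be finite nonempty sets, and let
$M : {\cal H} \times Y \to \{0,1\}$.
At least one of the following holds.
\begin{enumerate}
\item Some distribution $q$ on $Y$ has
$\E_{x \sim q} M(h,x) \geq 1/4$ for all $h \in {\cal H}$.
\item Some distribution $p$ on ${\cal H}$ has
$\E_{h \sim p} M(h,x) \leq 1/4$ for all $x \in Y$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $M(p,x) = \E_{h \sim p} M(h,x)$ and $w_p(x) = \max\{0, M(p,x) - 1/4\}$.
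Choose $p$ to minimize $\sum_x w_p(x)^2$.
If $w_p = 0$, the second option holds.
Otherwise, let $q$ be proportional to $w_p$.
The derivative of the sum as $p$ moves towards any $h$ is nonnegative, so
$\E_{x \sim q} M(h,x) \geq \E_{x \sim q} M(p,x) \geq 1/4$.
\end{proof}

\section{A sample compression scheme}

The compression keeps a short list of small subsamples.
The reconstruction fits a concept to each of them and takes a vote.
Any rule for fitting concepts will do.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $d=0$, then $C$ has one concept and nothing needs to be kept.
Assume $d \geq 1$, and set
$$n = 300d, \qquad T = 2^{n-1}, \qquad k = nT.$$
Fix a linear order on $X$.
For every $(Z,z) \in L_C(n)$, fix a concept $H(Z,z) \in C$ that extends $z$.

\paragraph{Compression.}
Given $(Y,y) \in L_C(\infty)$, consider the finite set
$${\cal H} = \{ H(Z,y|_Z) : Z \subseteq Y, \ |Z| \leq n \}.$$
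Say that $h \in {\cal H}$ \emph{errs} at $x \in Y$ if $h(x) \neq y(x)$.
Put $M(h,x)=1$ in this case, and $M(h,x)=0$ otherwise.

\begin{claim}
\label{clm:vote}
There is a nonempty list of at most $T$ members of ${\cal H}$, with repetitions
allowed, such that at every $x \in Y$ fewer than half of them err.
\end{claim}

Write this list as $H(Z_1,y|_{Z_1}),\ldots,H(Z_t,y|_{Z_t})$, with
$Z_j \subseteq Y$ and $|Z_j| \leq n$.
The map $\kappa$ keeps the set $Z = Z_1 \cup \cdots \cup Z_t$, which has at most
$k$ points, together with its labels.
The side information lists, for each $j$, the positions of the points of $Z_j$
in the ordered set $Z$.
Thus $I$ is the set of nonempty lists of at most $T$ subsets of
$\{1,\ldots,k\}$, each of size at most $n$.
Since $|I| \leq T(k+1)^{nT}$, the scheme has size $O(k \log k) = 2^{O(d)}$.

\begin{proof}[Proof of Claim~\ref{clm:vote}]
Suppose that the claim is false.
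Then $Y$ is nonempty, and for every list $F$ of at most $T$ members of
${\cal H}$ there is a point of $Y$ at which at least half of $F$ errs.
Let $x(F)$ be the first such point.

We shall construct random points $x_1,\ldots,x_n \in Y$ and random concepts
$h_a \in {\cal H}$, one for each $a \in \{0,1\}^n$.
Consider the error vectors
$$e_a = (M(h_a,x_1),\ldots,M(h_a,x_n)).$$
Once the points are fixed, $e_a$ is determined by the pattern of $h_a$ on them.
By Lemma~\ref{lem:sauer}, there are at most $2^{10d} \leq 2^{n/25}$ distinct
error vectors.
So Lemma~\ref{lem:cube} gives $\E_a \, \dist(a,e_a) > 3n/8$ in every outcome of
the construction.
For a contradiction, it suffices to arrange that
\begin{equation}
\label{eqn:goal}
\Pr[\, e_a(i) \neq a_i \,] \leq 3/8 \qquad \text{for every } i,
\end{equation}
where the probability is over the construction and an independent uniform $a$.
Apply Lemma~\ref{lem:minimax} to $M$.

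\medskip
\noindent
\emph{Case 1: every $h \in {\cal H}$ errs with probability at least $1/4$ at a
point drawn from $q$.}
Draw $x_1,\ldots,x_n$ independently from $q$, and let
$$h_a = H(S_a,y|_{S_a}), \qquad \text{where } S_a = \{x_i : a_i = 0\}.$$
If $a_i = 0$, then $h_a$ does not err at $x_i$.
If $a_i = 1$, then $h_a$ depends only on the other draws, so it errs at $x_i$
with probability at least $1/4$.
The probability in~\eqref{eqn:goal} is therefore at most
$\frac12 \cdot 0 + \frac12 \cdot \frac34 = \frac38$.

\medskip
\noindent
\emph{Case 2: at every $x \in Y$, a concept drawn from $p$ errs with probability
at most $1/4$.}
Draw the $2^n$ concepts $h_a$ independently from $p$, and let
$$x_i = x(F_i), \qquad \text{where } F_i = (h_a : a_i = 1).$$
Each list $F_i$ has length $2^{n-1} = T$, so $x_i$ is defined.
If $a_i = 0$, then $x_i$ depends only on draws other than $h_a$, so $h_a$ errs
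at $x_i$ with probability at most $1/4$.
Among the concepts $h_a$ with $a_i = 1$, at least half err at $x_i$.
The probability in~\eqref{eqn:goal} is therefore at most
$\frac12 \cdot \frac14 + \frac12 \cdot \frac12 = \frac38$.
\end{proof}

\paragraph{Reconstruction.}
On input $((Z,z),\iota)$, the map $\rho$ reads subsets $Z_1,\ldots,Z_t$ of $Z$
from $\iota$, ignoring positions larger than $|Z|$.
It outputs the pointwise majority of the concepts $H(Z_j,z|_{Z_j})$, with ties
resolved to $0$.

\paragraph{Correctness.}
On input $\kappa(Y,y)$, these concepts form the list from Claim~\ref{clm:vote}.
At every $x \in Y$, more than half of them take the value $y(x)$, and so the
output does too.
\end{proof}

For the refined bound, we transpose Case 2, so that the cube indexes points
instead of concepts.
This turns it into ordinary symmetrization for the dual class.

\begin{proof}[Proof of Theorem~\ref{thm:dual}]
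Use the same scheme with $n = 300d$ and $T = 300d^*$, so that
$k = nT = O(d \cdot d^*)$.
In the proof of Claim~\ref{clm:vote}, only Case 2 depends on the value of $T$.
Replace it by the following argument.

Draw $h_1,\ldots,h_T$ independently from $p$.
For $a \in \{0,1\}^T$, let $x_a = x((h_i : a_i = 1))$; for the empty list this
is the first point of $Y$.
Let $e_a = (M(h_1,x_a),\ldots,M(h_T,x_a))$.
This vector is either a pattern of $C^*$ on $h_1,\ldots,h_T$ or the complement
of one.
By Lemma~\ref{lem:sauer}, it takes at most $2 \cdot 2^{10d^*} \leq 2^{T/25}$
values in every outcome.

The vectors $a$ and $e_a$ differ in at most half of the coordinates with
$a_i = 1$.
If $a_i = 0$, then $h_i$ is independent of $x_a$, so they differ in coordinate
$i$ with probability at most $1/4$.
A uniform $a$ has on average $T/2$ coordinates of each kind.
Hence the expectation of $\dist(a,e_a)$ is at most $T/4 + T/8 = 3T/8$, contrary
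to Lemma~\ref{lem:cube}.
\end{proof}

\section{Concluding remarks and questions}

The exponential cost in Theorem~\ref{thm:main} arises in one place.
Case 1 obtains all its $2^n$ concepts from the same $n$ examples, whereas Case 2
pays for each concept separately.
The polynomial scheme of~\cite{Cai} does share examples among the voters.
Can Case 2 be carried out with shared examples, at no great cost in simplicity?
To our knowledge, Floyd and Warmuth's conjecture~\cite{FW} that size $O(d)$
suffices is still open.

\paragraph{Multi-labeled classes.}
The proof of Theorem~\ref{thm:main} counts only error vectors.
It therefore applies to any set of labels, with the reconstruction taking a most
frequent label.
The parameter $d$ is then the largest VC dimension, over $c \in C$, of the
family of sets $\{x : h(x) \neq c(x)\}$ with $h \in C$.
This recovers the bound in terms of the distinguishing dimension that is noted
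in~\cite{MY}.

\paragraph{The role of minimax.}
Lemma~\ref{lem:minimax} is the only step where the finiteness of the sample is
essential, and Claim~\ref{clm:vote} fails without it.
Let $C$ consist of the zero function on $\mathbb N$ and the indicators of the
rays $[t,\infty)$, so that $d=1$.
Label all of $\mathbb N$ by zero, and let $H$ fit each finite subsample with a
ray that starts beyond it.
Then the concepts in any finite list all err at every sufficiently large point.

\end{document}
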